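# A Square-Root Law for Shapley Fairness under Budget Constraints in Collaborative Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much Shapley fairness survives when parties in collaborative *machine learning* (ML) have limited budgets. In the scheme of Nguyen, Low, and Jaillet, unconstrained parties are rewarded in proportion to their Shapley values. Under budget constraints, the rewards come from a linear program in which the Shapley value no longer appears. We prove that it still controls them, with bounds independent of the budgets and the number of parties. If no dataset is valuable on its own, a party with a small Shapley share $y$ gains between $(1-o(1))y^2$ and $(1+o(1))\sqrt y$. Both exponents and both leading constants are optimal. The law extends to every monotone value function with an optimal correction for standalone values. With zero budgets, we also show that the largest contributor is guaranteed a gain of order $1-\alpha$, and no more, where $\alpha$ is the relative value of the best standalone model.

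## 1 Introduction

Parties that pool their data to train an ML model expect their rewards to reflect their contributions, which are commonly measured by the Shapley value. Nguyen, Low, and Jaillet [1] reward parties with both models and money. Each party buys an improvement to its own model, and the price is split among the other parties by the *conditional Shapley value*. With unlimited budgets, the total reward of each of the $n$ parties is exactly $n$ times its Shapley value.

However, a party that cannot afford the whole improvement buys only a fraction of it. This lowers the revenues of its suppliers, who may then buy less in turn. Every payment is still split fairly, but it is unclear whether the final rewards have anything to do with the Shapley values.

Existing works on rewards without money fall into 2 groups. The first prescribes the reward as a function of the Shapley value, as in the $\rho$-Shapley value of Sim et al. [2]. The second requires each party to receive as much as it is credited with supplying, and studies the welfare, stability, and computation of such exchanges [3, 4, 5]. The zero-budget case of [1] is of the second kind. To our knowledge, 2 questions have not been addressed. **First**, how far can a budget-constrained reward be from the party's Shapley value in the original collaboration? The experiments in [1] show only that the rewards differ from every $\rho$-Shapley value. **Second**, which parties are guaranteed to benefit without spending money? Every party does in those experiments, but we will see that even the largest contributor may gain almost nothing.

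In Sec. 3, we answer the first question for arbitrary budgets with a sharp two-sided square-root law. In Sec. 4, we consider zero budgets, compare the model rewards with the $\rho$-Shapley values for $\rho=2$ and $\rho=1/2$, and answer the second question. In Sec. 5, we construct matching instances.

The main idea is to view parties as customers of a queue, each bringing an amount of work equal to the fraction it buys. The queue's idle time bounds how much a party is under-rewarded, and the record highs of the net input bound how much it is over-rewarded. Several ingredients are classical: Owen's integral formula [6], Myerson's balanced contributions [7], the cyclic arguments of Spitzer [8] and Takács [9], and Kingman's bound [10], of which Lemma C.2 is a weighted variant. The linear program is a clearing problem of the kind studied by Eisenberg and Noe [11]. Related pairwise decompositions of the Shapley value appear in [12, 13], and stationary distributions of matrices of power indices appear in [14].

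## 2 Background

Let $\mathcal N$ be a set of $n\ge2$ parties. The value function $v$ is monotone with $v(\emptyset)=0$. We measure values and budgets in units of the optimal model, so $v(\mathcal N)=1$. We write $i$ for $\{i\}$ and $z_+$ for $\max(z,0)$. The marginal contribution is $\Delta(i|\mathcal C)\triangleq v(\mathcal C\cup i)-v(\mathcal C)$, which is $0$ if $i\in\mathcal C$.

The Shapley value $\varphi_j$ is the expected marginal contribution of $j$ to its predecessors in a uniformly random order. For $j\ne i$, the conditional Shapley value $\varphi_{j|i}$ is the same expectation given that $i$ comes first. We set $\varphi_{i|i}\triangleq0$ and
$$d_i\triangleq1-v(i)=\sum_j\varphi_{j|i},\qquad \alpha\triangleq\max_i v(i).$$

**Allocation scheme.** Given budgets $b_i\ge0$, the scheme of [1] solves
$$\max_{\boldsymbol\lambda\in[0,1]^n}\ \sum_i\lambda_id_i\quad\text{subject to}\quad\lambda_id_i-G_i\le b_i\ \ \forall i,\qquad\text{where }G_i\triangleq\sum_k\lambda_k\varphi_{i|k}.\tag{P}$$
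Party $i$ receives a model of value $r_i\triangleq v(i)+\lambda_id_i$ and a payoff $p_i\triangleq G_i-\lambda_id_i$. Hence $G_i=r_i+p_i-v(i)$ is its *gain* from collaborating.

Throughout, $\boldsymbol\lambda$ is any optimal solution. If $d_i=0$, then $\lambda_i$ does not enter (P), and we take $\lambda_i=1$.

**Clearing properties.** We use 3 properties of the solution:
$$\sum_ip_i=0,\qquad\lambda_i<1\ \Rightarrow\ p_i\le0,\qquad\max_i\lambda_i=1.\tag{1}$$
The first is immediate. For the second, if $\lambda_i<1$ and $p_i>0$, then slightly raising $\lambda_i$ is feasible and improves the objective. The third is the weak efficiency of [1]. If it failed, every $d_i$ would be positive. Adding to $\boldsymbol\lambda$ a small multiple of a stationary distribution of the Markov chain with rates $\varphi_{j|i}$ from $i$ to $j$ would then preserve all payoffs and improve the objective.

**Shapley share.** Let $\Lambda\triangleq\sum_i\lambda_i$ be the effective number of optimal models delivered. The *Shapley share* of party $i$ is its contribution to that many models:
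$$y_i\triangleq\Lambda\varphi_i.$$
With unlimited budgets, $\Lambda=n$, and the Shapley fairness of [1] reads $G_i+v(i)=y_i$.

## 3 Parties with Arbitrary Budgets

### 3.1 Additive Deviation

We begin with a consequence of balanced contributions, proven in App. B.

**Lemma 3.1.** *For all budgets and all $i$,*
$$G_i-y_i=\sum_k\lambda_k(\varphi_{k|i}-\varphi_k).\tag{2}$$
*In particular, $|G_i-y_i|\le1$. If $v$ is submodular, then $G_i\le y_i\le G_i+v(i)$.*

For a general $v$, this settles the case of parties whose shares are worth many models. It says little when $y_i\le1$, which is the typical case since the shares sum to $\Lambda\le n$.

### 3.2 The Square-Root Law

Our main result covers these parties. It is proven in App. D.

**Theorem 3.2.** *For every monotone value function, all budgets, and every party $i$,*
$$G_i\le\sqrt{y_i}+4y_i,\tag{3}$$
$$y_i\le\sqrt{G_i}+4G_i+\alpha.\tag{4}$$

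**Corollary 3.3.** *If $\alpha=0$, then as $y_i\to0$, uniformly in $n$, $v$, and the budgets,*
$$(1-o(1))\,y_i^2\ \le\ G_i\ \le\ (1+o(1))\sqrt{y_i}.$$

*Remark* 3.4 (Optimality). Instances 1 and 2 in Sec. 5 attain both sides of Corollary 3.3, including the leading constants, with zero budgets. For each $\alpha<1$, Instance 2 also gives $G_i=0$ with $y_i\to\alpha$. So the last term of (4) cannot be reduced.

*Remark* 3.5 (Role of clearing). Both inequalities fail if $\boldsymbol\lambda$ is an arbitrary vector in $[0,1]^n$. In Instance 1, the indicator vector of party 1 gives $G_2\sim\sqrt{2y_2}$. In Instance 2 with $\alpha=0$, the indicator vector of $\mathcal H$ gives $G_i=0$ and $y_i\to\epsilon$. The law holds because parties spend their revenue until they own the optimal model.

## 4 Parties with Zero Budgets

In this section, $\mathbf b=\mathbf0$. All payoffs are then $0$, so
$$G_i=\lambda_id_i=r_i-v(i),$$
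and $\boldsymbol\lambda/\Lambda$ is stationary for the chain with rates $\varphi_{j|i}$.

Let $\varphi^*\triangleq\max_k\varphi_k$ and $x_i\triangleq\varphi_i/\varphi^*$. The $\rho$-Shapley scheme [2] awards party $i$ a model of value $x_i^\rho$. The following comparison is proven in App. E.

**Corollary 4.1.** *We have $(1-\alpha)/4\le\Lambda\varphi^*\le2$, and for every $i$,*
$$\tfrac1{400}\,(x_i-5\alpha)_+^2\ \le\ r_i-v(i)\ \le\ 4\sqrt{x_i}.$$

When $\alpha=0$, the model rewards therefore lie between $x_i^2$ and $x_i^{1/2}$ up to absolute constants. Since $x_i$ and $y_i$ are then within a constant factor of each other, Remark 3.4 shows that neither exponent can be improved.

The next lemma, also proven in App. E, gives the exact threshold for a guaranteed benefit.

**Lemma 4.2.** *If $x_i>\alpha$, then $r_i>v(i)$. For $0<\alpha<1$, the threshold $\alpha$ cannot be lowered.*

Under the $\rho$-Shapley scheme, the largest contributor receives the optimal model. Under (P), it need not. Its guarantee, proven in App. F, depends only on $\alpha$.

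**Theorem 4.3.** *Every party $i$ with $\varphi_i=\varphi^*$ satisfies*
$$r_i-v(i)\ge(1-\alpha)/35.$$
*Conversely, for every $\alpha\in[1/2,1)$, there is an instance in which a party has $\varphi_i>1/2$ and $r_i\le5(1-\alpha)$.*

Finally, the direction of the distortion is determined when datasets are substitutes or complements (App. B).

**Lemma 4.4.** *If $v$ is submodular, then $\boldsymbol\lambda/\Lambda$ majorizes $(\varphi_i)_{i\in\mathcal N}$. If $v$ is supermodular, then $(\varphi_i)_{i\in\mathcal N}$ majorizes $\boldsymbol\lambda/\Lambda$.*

Thus the purchased fractions are at least as unequal as the Shapley values for substitutes, and at most as unequal for complements.

## 5 Worst-Case Instances

All 3 instances have $\mathbf b=\mathbf0$.

**Instance 1 (over-rewarded party).** Let $h\ge3$ be an integer, and let $\mathcal N=\{1,2\}\cup\mathcal L$ with $|\mathcal L|=m=h^2$. A coalition has value $1$ if it contains party 1 together with either party 2 or at least $h$ members of $\mathcal L$. Otherwise its value is $0$. Then $\alpha=0$,
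$$\varphi_{2|1}=\frac h{m+1},\qquad\varphi_2=\frac{h(h+1)}{2(m+1)(m+2)},$$
and $\varphi_{1|k}\ge1-1/h$ for all $k\ne1$.

It follows that $\lambda_1=G_1\ge(1-1/h)(\Lambda-\lambda_1)$, so $\Lambda\le2+1/(h-1)$. For $j\neq1$, every $\varphi_{j|k}$ is at most $1/h$, so $\lambda_j\le\Lambda/h<1$. By (1), $\lambda_1=1$. As $h\to\infty$,
$$G_2\ge\varphi_{2|1}=(1-o(1))/h,\qquad y_2\le(1+o(1))/h^2,$$
which matches (3).

**Instance 2 (under-rewarded party).** Let $\mathcal N=\mathcal H\cup\mathcal L\cup i$ with $|\mathcal H|=m\ge2$ and $|\mathcal L|=m^2$. For $\epsilon,\alpha\ge0$ with $\epsilon+\alpha<1$, let
$$\begin{aligned}v(\mathcal C)={}&(1-\epsilon-\alpha)\,\mathbb 1[\mathcal H\subseteq\mathcal C]+\epsilon\,\mathbb 1[\mathcal C\text{ meets both }\mathcal H\cup i\text{ and }\mathcal L]\\&+\alpha\,\mathbb 1[\mathcal C\text{ meets }\mathcal H,\text{ or contains }i\text{ and meets }\mathcal L].\end{aligned}$$
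The largest standalone value is $\alpha$. Party $i$ contributes $\epsilon+\alpha$ to nonempty subsets of $\mathcal L$ and nothing to other coalitions. Hence $\varphi_{i|k}=0$ for $k\in\mathcal H$, $\varphi_{i|k}=(\epsilon+\alpha)/(m+1)$ for $k\in\mathcal L$, and $m\varphi_i\to\epsilon+\alpha$ as $m\to\infty$.

Each member of $\mathcal H$ receives a positive flow from every other party. So the stationary distribution is unique, and by symmetry $\boldsymbol\lambda$ is constant on $\mathcal H$ and on $\mathcal L$.

The total rate into $\mathcal L$ is $\epsilon$ from each member of $\mathcal H$, at most $1$ from $i$, and $0$ from members of $\mathcal L$. Thus $\Lambda_{\mathcal L}\triangleq\sum_{k\in\mathcal L}\lambda_k\le m+1$, which gives $\lambda_k<1$ on $\mathcal L\cup i$. By (1), $\lambda_k=1$ on $\mathcal H$, so $\Lambda_{\mathcal L}=\epsilon m+O(1)$. As $m\to\infty$,
$$G_i\to\epsilon(\epsilon+\alpha),\qquad y_i\to(1+\epsilon)(\epsilon+\alpha).$$

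For $\alpha=0$, the limits satisfy $y_i=\sqrt{G_i}+G_i$. This matches (4) as $\epsilon\to0$, and the constant $1$ in Lemma 3.1 as $\epsilon\to1$.

For $\epsilon=0$, the chain never leaves $\mathcal H$, so $G_i=0$ exactly. Parties in $\mathcal L$ contribute only when $i$ precedes all of $\mathcal H$, and the members of $\mathcal H$ are symmetric. Hence $\varphi^*\le1/m$ and $x_i\ge\alpha-o(1)$, which matches Lemma 4.2.

**Instance 3 (largest contributor).** Let $\beta=1-\alpha\in(0,1/2]$ and $\mathcal N=\{1,2\}\cup\mathcal L$ with $|\mathcal L|=m\ge2/\beta$. Let
$$v(\mathcal C)=\alpha\,\mathbb 1[1\in\mathcal C,\text{ or }\mathcal C\text{ contains }2\text{ and meets }\mathcal L]+\beta\,\mathbb 1[2\in\mathcal C].$$
Then $\varphi_2=\beta+\alpha(\frac12-\frac1{m+2})>\frac12$.

Party 2 spends $G_2$, split equally among the other $m+1$ parties. Each member of $\mathcal L$ passes a fraction $\alpha/2$ of its revenue to party 1. Hence $\alpha G_2/2\le G_1\le d_1=\beta$, and $r_2=\beta+G_2\le5\beta$. This proves the second part of Theorem 4.3.

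## 6 Conclusion

Budget constraints weaken the exact Shapley fairness of [1] to a square-root law that does not deteriorate with the number of parties. Without money, a party is guaranteed to benefit once its relative Shapley value exceeds the best standalone value, but one nearly self-sufficient party can deprive even the largest contributor of almost all its gain. The exponents, leading constants, and standalone term in Theorem 3.2 are optimal. We have not optimized its lower-order terms or the absolute constants in Sec. 4.

## A Poisson Representation

Let each party arrive repeatedly, at the times of an independent Poisson process of rate $1$. Let $\tau_j$ be the first arrival time of $j$, and let $\mathcal C_t\triangleq\{j:\tau_j\le t\}$.

We use the Mecke formula [15, Ch. 4]. If $\omega$ is the set of arrivals $(k,s)$ and $f\ge0$ is measurable, then
$$\mathbb E\sum_{(k,s)\in\omega}f(k,s,\omega)=\sum_k\int_0^\infty\mathbb Ef\big(k,s,\omega\cup\{(k,s)\}\big)\,ds.$$

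For a coalition $\mathcal B$, define
$$\varphi_{j|\mathcal B}\triangleq\int_0^\infty\mathbb E\,\Delta(j|\mathcal C_t\cup\mathcal B)\,dt.\tag{5}$$
By the Mecke formula, this is the expected jump of $v(\mathcal C_t\cup\mathcal B)$ at time $\tau_j$. The first arrivals occur in a uniformly random order. So (5) equals $\varphi_j$ for $\mathcal B=\emptyset$ and $\varphi_{j|i}$ for $\mathcal B=\{i\}$, and $\sum_j\varphi_{j|\mathcal B}=1-v(\mathcal B)$.

For all $j$, $l$, and $\mathcal C$,
$$\Delta(j|\mathcal C)+\Delta(l|\mathcal C\cup j)=\Delta(l|\mathcal C)+\Delta(j|\mathcal C\cup l).\tag{6}$$
Taking expectations and integrating with $\mathcal C=\mathcal C_t$ and with $\mathcal C=\mathcal C_t\cup k$ gives, respectively,
$$\varphi_{j|l}-\varphi_{l|j}=\varphi_j-\varphi_l,\tag{7}$$
$$\varphi_{j|k}\le\varphi_{l|k}+\varphi_{j|\{k,l\}}.\tag{8}$$
The indices need not be distinct. Identity (7) is the balanced contributions property [7] of the dual game.

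## B Proofs of Lemmas 3.1 and 4.4

**Lemma 3.1.** We have $G_i-y_i=\sum_k\lambda_k(\varphi_{i|k}-\varphi_i)$, so (7) gives (2). Both $\sum_k\lambda_k\varphi_{k|i}$ and $\sum_k\lambda_k\varphi_k$ lie in $[0,1]$. If $v$ is submodular, the numbers $\varphi_k-\varphi_{k|i}$ are nonnegative by (5), and they sum over $k$ to $v(i)$. ∎

**Lemma 4.4.** Let $K_{ik}\triangleq d_i\mathbb 1[i=k]+\varphi_k-\varphi_{k|i}$. The matrix $K$ has unit row sums and is symmetric by (7). Since $G_i=\lambda_id_i$, (2) gives $K\boldsymbol\lambda/\Lambda=(\varphi_i)_{i\in\mathcal N}$.

If $v$ is submodular, $K$ is nonnegative and hence doubly stochastic. If $v$ is supermodular, its off-diagonal entries are nonpositive by (5). It is then a strictly diagonally dominant M-matrix, so $K^{-1}$ is nonnegative and doubly stochastic. Both claims follow because a vector majorizes its image under a doubly stochastic matrix. ∎

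## C Two Queueing Lemmas

Fix weights $w\in[0,1]^n$ and a speed $a>0$, and write $|w|\triangleq\sum_kw_k$. Every arrival of $k$, including repeated ones, brings work $w_k$. Let $X_t$ be the total work arriving in $(0,t]$, and define
$$Z_t\triangleq X_t-at,\qquad W_t\triangleq Z_t-\inf_{0\le u\le t}Z_u,\qquad U_t\triangleq\sup_{0\le u\le t}Z_u-Z_t.$$
The workload $W$ falls at speed $a$ while positive and jumps up by $w_k$ when $k$ arrives. The process $U$ rises at speed $a$ and moves from $u$ to $(u-w_k)_+$ when $k$ arrives. Both are strong Markov processes with respect to the history of all arrivals.

**Lemma C.1.** *For every function $g\ge0$ on coalitions and every $t>0$,*
$$\mathbb E[g(\mathcal C_t)X_t/t]=\sum_kw_k\,\mathbb Eg(\mathcal C_t\cup k),\tag{9}$$
$$\mathbb E[g(\mathcal C_t)(a-X_t/t)_+]=a\,\mathbb E\big[g(\mathcal C_t)\mathbb 1[W_t=0]\big],\tag{10}$$
$$\mathbb E[g(\mathcal C_t)(X_t/t-a)_+]=\sum_k\mathbb E[g(\mathcal C_t\cup k)(w_k-U_t)_+].\tag{11}$$

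*Proof.* Identity (9) is the Mecke formula. The other two follow from the cyclic argument of [8, 9].

Repeat the arrivals in $(0,t]$ periodically. This gives a right-continuous path $\tilde Z$ on $\mathbb R$ that agrees with $Z$ on $[0,t]$ and satisfies $\tilde Z_{u+t}=\tilde Z_u+Z_t$. A cyclic shift of the arrivals preserves their law and does not change $\mathcal C_t$ or $Z_t$.

For (10), call a time $s$ *low* if $\tilde Z_s\le\tilde Z_u$ for all $u\in[s-t,s]$. Then $W_t=0$ exactly when $t$ is low. If $Z_t>0$, no time is low. If $Z_t\le0$, periodicity shows that $s$ is low exactly when $\tilde Z_s=\inf_{u\le s}\tilde Z_u$. This running infimum is continuous. Almost everywhere, it has slope $-a$ at low times and slope $0$ at other times, and it changes by $Z_t$ per period. In both cases, the low times occupy a fraction $(-Z_t)_+/(at)$ of a period. Averaging over shifts gives (10).

For (11), assign to an arrival at time $s$ the height
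$$\eta(s)\triangleq\Big(\tilde Z_s-\sup_{s-t\le u<s}\tilde Z_u\Big)_+.$$
If $Z_t\le0$, all heights vanish. If $Z_t>0$, then $\eta(s)$ is the jump at $s$ of the running supremum $\sup_{u\le s}\tilde Z_u$. This supremum increases only by jumps and gains $Z_t$ per period. In both cases, the heights in one period sum to $(Z_t)_+$.

Apply the Mecke formula to $g(\mathcal C_t)\sum_s\eta(s)$, and shift the inserted arrival of $k$ to time $t$. Its height there is $(w_k-U_t)_+$. Hence
$$\mathbb E[g(\mathcal C_t)(Z_t)_+]=t\sum_k\mathbb E[g(\mathcal C_t\cup k)(w_k-U_t)_+].\qquad∎$$

**Lemma C.2.** *Fix a party $i$ and a coalition $\mathcal B$, and let*
$$T_k\triangleq\sum_j\int_0^\infty\mathbb E\min\big\{\Delta(i|\mathcal C_t\cup\mathcal B\cup k),\ \Delta(j|\mathcal C_t\cup\mathcal B\cup k)\big\}\,dt.$$
*Then $T_k\le d_k$, and for all $w\in[0,1]^n$ and $\delta>0$,*
$$\sum_kw_k\varphi_{i|\mathcal B\cup k}\le(|w|+\delta)\,\varphi_{i|\mathcal B}+\frac1{2\delta}\sum_kw_k^2T_k.\tag{12}$$

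*Proof.* First, $T_k\le\sum_j\varphi_{j|\mathcal B\cup k}\le d_k$. Now take $a=|w|+\delta$ and $g(\mathcal C)=\Delta(i|\mathcal C\cup\mathcal B)$. By (5), (9), and (11),
$$\sum_kw_k\varphi_{i|\mathcal B\cup k}-a\varphi_{i|\mathcal B}\le\sum_k\mathbb E\int_0^\infty g(\mathcal C_t\cup k)(w_k-U_t)_+\,dt.\tag{13}$$

**Occupation time of $U$.** By time reversal, (10) for the constant function $1$, and the law of large numbers,
$$\Pr\Big(\sup_{u\le t}Z_u\le0\Big)=\Pr(W_t=0)=\mathbb E\Big(1-\frac{X_t}{at}\Big)_+\longrightarrow\frac\delta a\quad\text{as }t\to\infty.$$
Almost surely, no jump of $Z$ lands exactly at $0$. So with probability $\delta/a$, we have $Z_u<0$ for all $u>0$.

By the strong Markov property, each visit of $U$ to a level $z>0$ is therefore the last with probability at least $\delta/a$. The expected number of visits is at most $a/\delta$. Since $U$ moves at speed $a$ between jumps, its expected occupation density is at most $1/\delta$. Thus, from any initial state,
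$$\mathbb E\int_0^\infty(w_k-U_t)_+\,dt\le\frac1\delta\int_0^{w_k}(w_k-z)\,dz=\frac{w_k^2}{2\delta}.\tag{14}$$

**Variation of $g$.** The process $g(\mathcal C_t\cup k)$ jumps only at the stopping times $\tau_j$. It is at most its initial value plus its upward jumps up to time $t$. Apply (14) at time $0$ and at each $\tau_j$. The $k$-th term on the right of (13) is then at most $w_k^2/(2\delta)$ times the expected sum of the initial value and all upward jumps.

The process ends at $g(\mathcal N)=0$, so this sum equals the total size of its downward jumps. By (6), a downward jump caused by $j$ at a coalition $\mathcal C$ has size
$$\Delta(i|\mathcal C)-\Delta(i|\mathcal C\cup j)\le\min\{\Delta(i|\mathcal C),\Delta(j|\mathcal C)\}.$$
By the Mecke formula, the expected total size is at most $T_k$. ∎

## D Proof of Theorem 3.2

### D.1 The Upper Bound on the Gain

Apply Lemma C.2 with $\mathcal B=\emptyset$ and $w=\boldsymbol\lambda$. Bounding each minimum by the convex combination with weights $\lambda_j$ and $1-\lambda_j$ gives
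$$T_k\le\Lambda\varphi_{i|k}+\sum_j(1-\lambda_j)\varphi_{j|k}.$$
Hence
$$\sum_k\lambda_k^2T_k\le\Lambda G_i+S,\qquad S\triangleq\sum_{k,j}\lambda_k^2(1-\lambda_j)\varphi_{j|k}.$$

We bound $S$ in 2 ways. Summing over $j$ first gives $S\le\sum_k\lambda_k^2$. By (1), $G_j\le\lambda_j$ whenever $\lambda_j<1$, so summing over $k$ first gives
$$S\le\sum_j(1-\lambda_j)G_j\le\sum_j\lambda_j(1-\lambda_j).$$
Adding the two bounds yields $S\le\Lambda/2$. Therefore (12) becomes
$$G_i-y_i\le\delta\varphi_i+\frac{\Lambda(1+2G_i)}{4\delta}.$$

Taking the infimum over $\delta$, the difference $D\triangleq G_i-y_i$ satisfies $D\le\sqrt{y_i(1+2G_i)}$. If $D\le0$, (3) is immediate. Otherwise $D^2\le y_i(1+2y_i+2D)$, so
$$D\le y_i+\sqrt{y_i+3y_i^2}\le\sqrt{y_i}+3y_i.$$
This proves (3). ∎

### D.2 The Lower Bound on the Gain

Now let $D\triangleq y_i-G_i-\alpha$. We may assume $D>0$. Consider the queue with $w=\boldsymbol\lambda$ and
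$$\theta\triangleq1+\frac1D,\qquad\psi\triangleq\sum_k(1-e^{-\theta\lambda_k}),\qquad a\triangleq\frac\psi\theta.$$

**Idle time.** Arrivals change $e^{-\theta W_t}$ at the expected rate $-\psi e^{-\theta W_t}$. Service changes it at the rate $\psi e^{-\theta W_t}\mathbb 1[W_t>0]$. Thus
$$e^{-\theta W_t}+\psi\int_0^t\mathbb 1[W_u=0]\,du$$
is a martingale. It follows that, starting from workload $z$, the expected total idle time is at most $e^{-\theta z}/\psi$.

**Contributions during idle time.** By (5), (9), and (10),
$$\varphi_i-\frac{G_i}a\le\mathbb E\int_0^\infty\Delta(i|\mathcal C_t)\,\mathbb 1[W_t=0]\,dt.$$
For every $k$, monotonicity gives
$$\Delta(i|\mathcal C_t)\le v(\mathcal C_t\cup\{i,k\})=\Delta(i|\mathcal C_t\cup k)+v(\mathcal C_t\cup k).$$
The process $v(\mathcal C_t\cup k)$ starts at $v(k)$. At time $\tau_j$, it has a nonnegative jump of mean $\varphi_{j|k}$, and at that time $W_{\tau_j}\ge\lambda_j$. Applying the idle-time bound at time $0$ and at each $\tau_j$ gives
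$$\varphi_i-\frac{G_i}a\le\varphi_{i|k}+\frac1\psi\Big(v(k)+\sum_j\varphi_{j|k}e^{-\theta\lambda_j}\Big).$$
Multiply by $\psi\lambda_k$ and sum over $k$:
$$\psi(y_i-G_i)\le\theta\Lambda G_i+\sum_k\lambda_kv(k)+\sum_jG_je^{-\theta\lambda_j}.\tag{15}$$

**Clearing.** By (1),
$$\sum_jp_je^{-\theta\lambda_j}=\sum_jp_j\big(e^{-\theta\lambda_j}-e^{-\theta}\big)\le0.$$
Since $G_j=\lambda_j(1-v(j))+p_j$, the two sums in (15) total at most
$$\sum_k\lambda_kv(k)(1-e^{-\theta\lambda_k})+\sum_k\lambda_ke^{-\theta\lambda_k}\le\alpha\psi+\sum_k\lambda_ke^{-\theta\lambda_k}.$$
Substitute this into (15), divide by $D$, and use $1/D=\theta-1$:
$$\sum_k\Big(1-e^{-\theta\lambda_k}-(\theta-1)\lambda_ke^{-\theta\lambda_k}\Big)\le\frac{\theta\Lambda G_i}D.\tag{16}$$

**A scalar estimate.** Put $z=\theta\lambda_k\in[0,\theta]$. From $e^z-1\ge z+z^2/2$, we get $ze^{-z}\le\frac2{2+z}(1-e^{-z})$. So the $k$-th term of (16) is
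$$1-e^{-z}-ze^{-z}+\lambda_ke^{-z}\ \ge\ (1-e^{-z})\frac z{2+z}+\lambda_ke^{-z}\ \ge\ \frac{\theta\lambda_k}{\theta+2}.$$
Summing over $k$ gives $D\le(\theta+2)G_i$, that is, $D^2\le G_i+3G_iD$. Hence $D\le\sqrt{G_i}+3G_i$, which is (4). ∎

## E Proofs of Corollary 4.1 and Lemma 4.2

Here and in App. F, $\mathbf b=\mathbf0$ and
$$Q\triangleq\frac1\Lambda\sum_k\lambda_k^2d_k=\frac1\Lambda\sum_k\lambda_kG_k.$$

**Corollary 4.1.** Since all gains are at most $1$, Lemma 3.1 gives $\Lambda\varphi^*\le2$.

Let $j$ have the largest gain. Then $G_j\ge Q$, and $G_j\ge1-\alpha$ by (1). Lemma C.2 with $\mathcal B=\emptyset$, $w=\boldsymbol\lambda$, and $\delta=\Lambda$ gives $G_j\le2y_j+Q/2$. So $\Lambda\varphi^*\ge y_j\ge G_j/4\ge(1-\alpha)/4$.

For any $i$, using $Q\le1$ and optimizing $\delta$ in the same lemma gives $G_i\le y_i+\sqrt{2y_i}$. Since $y_i\le2x_i$, this is at most $4\sqrt{x_i}$. Finally, (4) and $G_i\le1$ give
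$$5\sqrt{G_i}\ge y_i-\alpha\ge\frac{(1-\alpha)x_i}4-\alpha\ge\frac{x_i-5\alpha}4.\qquad∎$$

**Lemma 4.2.** Suppose $G_i=0$. We show $x_i\le\alpha$, and may assume $\alpha<1$. Then $\mathcal H\triangleq\{k:\lambda_k>0\}$ is nonempty and excludes $i$. Let $m=|\mathcal H|$.

Every $j\notin\mathcal H$ has $G_j=0$, so $\varphi_{j|k}=0$ for all $k\in\mathcal H$. Hence $\Delta(j|\mathcal C)=0$ whenever $\mathcal C$ meets $\mathcal H$. In particular, for $k\in\mathcal H$,
$$v(\mathcal N\setminus\mathcal H)\le v\big((\mathcal N\setminus\mathcal H)\cup k\big)=v(k)\le\alpha.$$
So in any order, the parties outside $\mathcal H$ contribute only before the first member of $\mathcal H$, and they contribute at most $\alpha$ in total. This gives $\varphi_i\le\alpha/m$ and $\sum_{k\in\mathcal H}\varphi_{k|i}\ge1-\alpha$.

By (7), $\varphi_k=\varphi_i+\varphi_{k|i}$ for $k\in\mathcal H$. Hence $\varphi^*\ge\varphi_i+(1-\alpha)/m$, and
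$$x_i\le\frac{\varphi_i}{\varphi_i+(1-\alpha)/m}\le\alpha.$$
Instance 2 with $\epsilon=0$ shows that the threshold is optimal. ∎

## F Proof of Theorem 4.3

Let $\varphi_i=\varphi^*$, $G\triangleq G_i$, and $\beta\triangleq1-\alpha$. We may assume $\beta>0$. By (7),
$$G=\sum_k\lambda_k\varphi_{k|i}+\sum_k\lambda_k(\varphi^*-\varphi_k).\tag{17}$$
All terms are nonnegative, so each sum is at most $G$.

**Step 1: The average gain is at most $6G$.** For any party $l$, apply (8) and then Lemma C.2 to party $l$ with $\mathcal B=\{i\}$, $w=\boldsymbol\lambda$, and $\delta=\Lambda$:
$$G_l\le G+\sum_k\lambda_k\varphi_{l|\{i,k\}}\le G+2\Lambda\varphi_{l|i}+Q/2.$$
Averaging over $l$ with weights $\lambda_l/\Lambda$ and using (17) gives $Q\le3G+Q/2$. Hence $Q\le6G$.

Next, choose $j$ with $\lambda_j=1$, so that $G_j=d_j\ge\beta$. We bound $F\triangleq\sum_k\lambda_k^2\varphi_{j|k}$ from both sides.

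**Step 2: Lower bound on $F$.** By $G_j=d_j$, (7), and (17),
$$\sum_k(1-\lambda_k)\varphi_{k|j}=\sum_k\lambda_k(\varphi_{j|k}-\varphi_{k|j})=\sum_k\lambda_k(\varphi_j-\varphi_k)\le G.$$
Also, $\varphi_{j|k}\le\varphi_{k|j}+(\varphi^*-\varphi_k)$ by (7). Therefore
$$d_j-F=\sum_k\lambda_k(1-\lambda_k)\varphi_{j|k}\le2G.\tag{18}$$

**Step 3: Upper bound on $F$.** Multiply (8) by $\lambda_k^2\lambda_l$ and sum over $k$ and $l$:
$$\Lambda F\le\Lambda Q+\sum_l\lambda_l\sum_k\lambda_k^2\varphi_{j|\{k,l\}}.$$
Apply Lemma C.2 to party $j$ with $\mathcal B=\{l\}$, $w_k=\lambda_k^2$, and $\delta=\Lambda/3$. Here $|w|\le\Lambda Q/\beta$, since every $d_k\ge\beta$, and $\sum_kw_k^2d_k\le\Lambda Q$. So the inner sum is at most $\Lambda(Q/\beta+1/3)\varphi_{j|l}+3Q/2$. Hence
$$F\le\frac52Q+\Big(\frac Q\beta+\frac13\Big)d_j.\tag{19}$$

Combine (18) and (19), divide by $d_j\ge\beta$, and use $Q\le6G$:
$$\frac23\le\frac{2G+\frac72Q}\beta\le\frac{23G}\beta.$$
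Thus $G\ge2\beta/69\ge\beta/35$. The converse is Instance 3. ∎
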